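# Bounded Memory Implies Rewritability for Monotone Queries on Streams with Application Time and Unordered Values

Claude

*Autonomous unpublished manuscript*

## Abstract

Bounded-memory criteria for select-project-join (SPJ) queries apply to an ontology-mediated query only if it can be rewritten into such queries. This work treats ontology-mediated queries directly. We consider duplicate eliminating evaluation on time-ordered streams with boundedly many tuples per timestamp. Timestamps are compared with each other by order, and values by $=$ and $\neq$. In this setting, every monotone query that is computable in bounded memory is a finite union of SPJ queries, whichever ontology language defines it. For Boolean disjunctive Datalog queries, which cover $\mathcal{ALCHI}$ and guarded ontologies, it is decidable for each given $B$ whether $B$ stored values suffice. If they do, a plan with the fewest stored values can be constructed. Whether some $B$ suffices is undecidable, already for a fixed $\mathcal{EL}$ ontology with one axiom and varying mappings. It is decidable if $<$ and $\neq$ are not used. With order comparisons on values, both rewritability and decidability for a given $B$ fail. Still, every bounded-memory Boolean query of monadic second-order logic, and hence of relational algebra with negation, is then computed by a register automaton.

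## Introduction

A query registered at a stream engine runs indefinitely, so one would like to know in advance whether its memory stays bounded. Arasu et al. (2004) studied this question for SPJ queries. Schiff and Özçep (2020) added application time, with ontology-based data access (OBDA) as their goal. They propose to transform a high-level query, its ontology and its mappings into a union of SPJ queries, and to test the result.

This route leaves two questions open. First, the transformation does not always exist, because even the description logic $\mathcal{EL}$ expresses reachability. Are there bounded-memory queries that the route must miss? Second, can the memory needs of a query be decided from the ontology and the mappings at all?

We answer both questions for duplicate eliminating queries on streams with a given bound on the number of tuples per timestamp. Timestamps are compared only with each other, by order. In the first three results, values are compared only by $=$ and $\neq$.

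1. **Rewriting misses nothing.** A monotone query that is computable in bounded memory is a finite union of SPJ queries, with self-joins permitted. No assumption is made on the language that defines the query (Theorem 1, Corollary 1).
2. **Every memory budget is decidable.** Given a Boolean disjunctive Datalog query and a number $B$, one can decide whether $B$ stored values suffice. If so, one can construct a plan and the rewriting (Theorem 2).
3. **The existence of a budget is undecidable.** This holds for a fixed $\mathcal{EL}$ axiom and a fixed query, with only the streams and mappings varying (Theorem 3). For disjunctive Datalog without $<$ and $\neq$ the problem is decidable, and every Boolean query needs either constant or at least linear space (Theorem 4).
4. **Ordered values and negation.** Results 1 and 2 fail when values are ordered (Proposition 1). But every bounded-memory Boolean query of monadic second-order logic has a finite register plan, which can be computed from any sufficient budget (Theorem 5).

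The proofs of these results are in the appendix.

## Preliminaries

Values are integers. We fix finitely many stream names with arities, a finite set $C$ of constants, and a bound $\beta\ge1$ on the number of tuples per timestamp. Static relations are regarded as part of the query, with their values in $C$.

**Definition 1.** A *fact* $R(\bar x)$ consists of a stream name and a tuple of values. A *batch* is a list of between $1$ and $\beta$ facts, and $\Sigma$ is the set of batches. A *history* is a word $u\in\Sigma^*$.

A batch holds the tuples that share a timestamp. Only the order of timestamps matters, so we identify them with positions. We write $\mathrm{val}(u)$ for the set of non-constant values of $u$, and $r$ for the maximal number of value occurrences in a batch.

Let $G$ be the group of permutations of the values that fix every constant. Write $u\preceq v$ if there is a strictly increasing map $g$ on positions such that every fact of $u_i$ occurs in $v_{g(i)}$.

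**Definition 2.** A *Boolean query* is a set $Q\subseteq\Sigma^*$. It is *generic* if $\pi Q=Q$ for all $\pi\in G$. It is *monotone* if $u\in Q$ and $u\preceq v$ imply $v\in Q$.

Queries are Boolean unless stated otherwise. Under open-world semantics and with SPJ mappings, certain answers are monotone for every ontology, since additional facts can only exclude models. They are generic if no order or arithmetic on values is used. For decision problems we need a syntax.

**Definition 3.** A *program* is a finite set of disjunctive Datalog rules
$$H_1\vee\dots\vee H_p\leftarrow \mathit{body}\qquad(p\ge1)$$
with time variables, value variables and constants from $C$. The $H_i$ are atoms over auxiliary predicates of any arity. A body consists of stream atoms $R(\bar x,t)$, auxiliary atoms, and comparisons $t<t'$, $t\le t'$ and $x\ne x'$. Every variable occurs in a stream atom or auxiliary atom of the body.

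A *countermodel* on a history is an interpretation of the auxiliary predicates that satisfies all rules and makes the nullary predicate $\mathit{Goal}$ false. The program defines the set of histories that have no countermodel.

This query is generic. It is monotone because countermodels can be pulled back along $\preceq$. Membership is decidable, since the auxiliary predicates may be restricted to the positions and values of the history and to $C$.

Unions of conjunctive queries under $\mathcal{ALCHI}$, guarded or guarded-negation ontologies translate effectively into disjunctive Datalog (Bienvenu et al. 2014). Mappings from SPJ queries with the above comparisons to ontology atoms are further rules.

## Execution Model

An algorithm is deterministic. It reads one batch at a time, updates its state, and reports from that state whether the history so far is in $Q$. We put no restriction on the update function.

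**Definition 4.** The *space* $s(N)$ of an algorithm is the binary logarithm of the number of states that it reaches on histories of length at most $N$ with values in $[-N,N]$. A query is *bounded-memory computable* (*bm-computable*) if it has an algorithm with $s(N)=O(\log N)$.

This allows a constant number of memory units, each large enough for a value or a counter. The algorithms that we construct are deterministic register automata (Kaminski and Francez 1994), in the following form.

**Definition 5.** A *plan with $B$ registers* has control states $1,\dots,k$, some of them accepting. Each control state $q$ comes with one $G$-orbit of tuples of at most $B$ distinct non-constant values. A *configuration* is a pair $(q,\bar x)$ with $\bar x$ in that orbit. The initial configuration has the empty tuple. The transition function $\delta$ maps a configuration and a batch to a configuration and commutes with $G$.

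The plan is *acyclic* if $\delta(c,a)$ always either equals $c$ or has a larger control state than $c$.

A plan is given by a finite table, indexed by the control state, the stream names in the batch, and the equalities among registers, batch values and constants. Its space is at most $B\log N+O(1)$. An acyclic plan changes its memory fewer than $k$ times on an entire infinite stream.

## Width of Queries

The *residual* of a generic query $Q$ after $u$ is $Q_u=\{w\mid uw\in Q\}$. Histories with different residuals lead every algorithm to different states.

A finite set $S$ of non-constant values *supports* $X\subseteq\Sigma^*$ if $\pi X=X$ for every $\pi\in G$ that fixes $S$ pointwise. A set that has a finite support has a least one, written $\mathrm{supp}(X)$ (Gabbay and Pitts 2002; Bojańczyk, Klin, and Lasota 2014). Two permutations that agree on $\mathrm{supp}(X)$ map $X$ to the same set. The definitions give:

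- **(S1)** $\pi Q_u=Q_{\pi u}$ and $\mathrm{supp}(\pi Q_u)=\pi\,\mathrm{supp}(Q_u)$.
- **(S2)** $\mathrm{supp}(Q_u)\subseteq\mathrm{val}(u)$ and $\mathrm{supp}(Q_{ua})\subseteq\mathrm{supp}(Q_u)\cup\mathrm{val}(a)$.
- **(S3)** Let $x\in\mathrm{val}(u)$ and $x'\notin\mathrm{val}(u)\cup C$. Then $x\in\mathrm{supp}(Q_u)$ iff the transposition $(x\,x')$ changes $Q_u$.

For (S3), note that the transposition fixes the support pointwise if $x$ is outside it, and changes the support otherwise.

**Definition 6.** The *width* of $Q$ is $\mathrm{wd}(Q)=\sup_u|\mathrm{supp}(Q_u)|$.

## Example Queries

Let $\beta=1$ in the following examples.

**Example 1.** An ontology states that device $0$ is exposed and that exposure spreads along the stream $\mathit{Link}$. The query asks for an $\mathit{Alarm}$ at an exposed device. After $\mathit{Link}(0,1)\cdots\mathit{Link}(0,n)$ the support is $\{1,\dots,n\}$, so the width is infinite.

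**Example 2.** The query asks for $\mathit{Login}(x)$ followed at some later time by $\mathit{Alarm}(y)$ with $y\ne x$. An acyclic plan stores the first login and compares alarms with it. If a different login arrives, the plan clears the register and waits for any alarm. The width is $1$.

**Example 3.** Application time can create dependencies that are not visible in the joins of any single stream. With ordered values, consider the Boolean query
$$\pi_\emptyset\,\sigma_{I<J\,\wedge\, D<A\,\wedge\, E<F}\big(S(A,I)\times T(E,J)\times U(F,K)\times V(D,L)\big),$$
where $I,J,K,L$ are timestamps. For $X\subseteq\{1,\dots,n\}$, feed $S(i)\,T(i)$ for all $i\in X$ in increasing order. The continuation $V(i-1)\,U(i+1)$ makes the query true iff $i\in X$, so $n$ bits are needed.

This query meets the three conditions of Theorem 2 of Schiff and Özçep (2020), which are therefore not sufficient as stated. Our proofs do not use their criteria.

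## Monotone Queries

The criterion of this section needs no syntax for the query.

**Theorem 1.** *Let $Q$ be a generic monotone Boolean query and let $B\ge0$ be an integer. The following conditions are equivalent:*

- *C1: $Q$ has an algorithm with space at most $B\log N+o(\log N)$.*
- *C2: $\mathrm{wd}(Q)\le B$.*
- *C3: $Q$ is computed by an acyclic plan with $B$ registers.*

*In particular, $Q$ is bm-computable iff its width is finite. Its optimal space is then $\mathrm{wd}(Q)\log N\pm O(1)$.*

The main step is from C2 to C3. Bounded width lets us rename all values into one finite set, where Higman's lemma leaves only finitely many residuals. By monotonicity, residuals grow along a history. No residual can grow into a renamed copy of itself, so it changes only boundedly often.

A *non-Boolean query* assigns to a history a set of tuples of fixed arity over its values and $C$. As in Schiff and Özçep (2020), timestamps are not projected. Such a query is generic if it commutes with $G$, and monotone if its answer set grows along $\preceq$. An algorithm must write each answer exactly once, as soon as it becomes an answer.

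**Corollary 1.** *Every generic monotone query of any arity that is bm-computable is equivalent, on histories with batch bound $\beta$, to a finite union of SPJ queries. These may contain self-joins. They compare timestamps by $<$ and $=$, and values by $=$ and $\ne$.*

## Recursive Queries

Theorem 1 is not effective by itself. For programs it can be made effective once the budget is given.

**Theorem 2.** *Given a program defining $Q$ and numbers $\beta$ and $B$, it is decidable whether $\mathrm{wd}(Q)\le B$. If so, one can compute an acyclic plan with the least possible number of registers and an equivalent union of SPJ queries.*

The difficulty is to check a candidate plan against a recursive, disjunctive program. The histories rejected by an acyclic plan fall into finitely many families, up to renaming. Each family is represented by one infinite instance, on which Ramsey's theorem lets us evaluate the program.

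The budget cannot be dropped from the input.

**Theorem 3.** *Bm-computability of programs is recursively enumerable and as hard as the halting problem. Hardness holds for $\beta=1$, the ontology $\{\exists \mathit{step}.\mathit{Live}\sqsubseteq \mathit{Live}\}$ and the query $\exists t\,(\mathit{Live}(t)\wedge \mathit{Bad}(t))$. The input consists of the stream names and of SPJ mappings, which use timestamps as individuals and compare values only by equality.*

By Theorems 2 and 3, no computable function of a program and $\beta$ bounds the width of all bm-computable programs. Strict comparisons are essential for this.

**Theorem 4.** *Let $Q$ be defined by a program without $<$ and $\neq$, where $\le$ on timestamps is allowed. Either $\mathrm{wd}(Q)=0$ and space $O(1)$ suffices, or every algorithm needs space $\Omega(N)$. It is decidable which case holds.*

## Queries with Ordered Values and Negation

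We now allow order comparisons between values, and between values and constants.

**Proposition 1.** *For programs with such comparisons, the following holds already for $\beta=1$.*

1. *Some program has an algorithm with space $\log N+O(1)$ but is not equivalent to a finite union of SPJ queries.*
2. *It is undecidable whether a program has an algorithm with space at most $\log N+O(1)$.*

Finite plans nevertheless exist, even without monotonicity. An *MSO query* is a sentence of monadic second-order logic over the positions of a history. It may use the order of positions, the stream names in a batch, and order comparisons among constants and the attribute values at given positions. This covers Boolean relational algebra queries with arbitrarily nested negation. It also covers programs with at most unary auxiliary predicates, since a set of values occurring in a history can be represented by $r$ sets of positions. An *ordered plan* is a plan whose table may test order as well as equality.

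**Theorem 5.** *An MSO query has an algorithm with space at most $B\log N+o(\log N)$, for an integer $B\geq 0$, iff it is computed by an ordered plan with $B$ registers. Hence it is bm-computable iff it has an ordered plan. There is a procedure that, given the sentence, $\beta$ and $B$, outputs such a plan whenever one exists.*

Thus counters and arithmetic encodings never make an additional MSO query bm-computable.

## Related Work

The stream model and the question come from Schiff and Özçep (2020), who build on Arasu et al. (2004). Both works give criteria for non-recursive queries. Bounded encodings of histories go back to Chomicki (1995), and Gurevich, Leinders, and Van den Bussche (2007) study bounded-memory machines for abstract stream queries. Ronca et al. (2018) ask whether a given window suffices for a Temporal Datalog query. We bound the memory of arbitrary algorithms, and our language has order but no successor on time.

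Technically, the closest work is by Clemente, Lasota, and Piórkowski (2022). For a language given by a nondeterministic register automaton, they show that bounded supports of residuals yield a deterministic automaton. For one-register input automata, determinisability is decidable with a given number of registers and undecidable without one. For two-register input automata, it is undecidable even with a given number. Theorems 2 and 3 follow this pattern, but Theorem 2 allows any number of variables, nonlinear recursion and disjunction. Theorem 1 assumes no automaton or other finite description, and it yields a rewriting.

Several tools are borrowed:

- Supports of residuals and the construction in Lemma 2 belong to the Myhill–Nerode theory of data languages (Benedikt, Ley, and Puppis 2010; Bojańczyk, Klin, and Lasota 2014).
- Renaming into a finite set of values goes back to Kaminski and Francez (1994).
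- Computing an upward closed set by intersection tests is an idea of Valk and Jantzen (1985). Our test uses the method of Ramsey (1930) for universal sentences.
- Simulating a machine with error-detecting rules is familiar from Datalog boundedness (Gaifman et al. 1993).
- The scripts in the proof of Theorem 5 resemble the insertion encoding of permutations (Albert, Linton, and Ruškuc 2005).

## Conclusion and Future Work

For monotone, duplicate eliminating queries with unordered values, rewriting loses no bounded-memory query. For disjunctive Datalog, an engine can decide whether a Boolean query fits a given number of registers and can then compile it. No engine can decide whether the query fits some number of registers.

We give no complexity bound for Theorem 2, and finding one is a natural next step. Duplicate preserving semantics, arithmetic on timestamps, and comparisons of timestamps with values or constants are not covered.

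## Appendix: Proofs

### Proof of Theorem 1

Throughout this proof, $Q$ is generic.

**Lemma 1.** *If $|\mathrm{supp}(Q_u)|=m$ for some $u$, then every algorithm has $s(N)\ge m\log N-O(1)$.*

*Proof.* Let $N$ be large. For every $m$-element set $T\subseteq[-N,N]\setminus C$, some $\pi\in G$ maps $\mathrm{supp}(Q_u)$ onto $T$ and $\mathrm{val}(u)$ into $[-N,N]$. By (S1), $\mathrm{supp}(Q_{\pi u})=T$. This gives $\Omega(N^m)$ different residuals. ∎

**Lemma 2.** *Suppose that $\mathrm{wd}(Q)\le B$ and that the residuals form finitely many $G$-orbits. Then $Q$ has a plan with $B$ registers whose control state is the orbit of the current residual. Its configuration changes only when the residual does.*

*Proof.* For each orbit $q$, choose a residual $X_q$ in it and an enumeration $\bar x_q$ of $\mathrm{supp}(X_q)$. Let the configuration $(q,\pi\bar x_q)$ denote $\pi X_q$. This is well defined, because $\pi X_q$ depends only on $\pi\bar x_q$. Make $q$ accepting iff $X_q$ contains the empty word. The initial configuration denotes $Q$, whose support is empty.

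Choose one pair $(c,a)$ from each orbit of pairs of a configuration and a batch. Let $c$ denote $Q_u$. If $Q_{ua}=Q_u$, put $\delta(c,a)=c$. Otherwise let $\delta(c,a)$ be a configuration denoting $Q_{ua}$.

By (S2), all values of $\delta(c,a)$ occur in $c$ or $a$. A permutation that fixes $(c,a)$ fixes each of these values, since batches are lists. Hence $\delta(\pi c,\pi a)=\pi\delta(c,a)$ extends $\delta$ consistently to all pairs. By induction, the configuration reached on a history denotes its residual. ∎

**Lemma 3.** *If $Q$ is monotone and $\mathrm{wd}(Q)\le B$, then the residuals form finitely many orbits.*

*Proof.* Fix a set $D$ of $2B+r$ non-constant values. Let $\Sigma_D$ be the finite set of batches $a$ with $\mathrm{val}(a)\subseteq D$.

*(a) Every residual $Q_u$ has some $Q_{u'}$ with $u'\in\Sigma_D^*$ in its orbit.* This is clear for the empty history. Suppose that $\pi Q_u=Q_{u'}$, and let $a$ be a batch. The support of $Q_{u'}$ consists of at most $B$ values of $D$. So some $\sigma\in G$ fixes this support pointwise and satisfies $\sigma\pi a\in\Sigma_D$. Then $\sigma\pi Q_u=Q_{u'}$, and therefore $\sigma\pi Q_{ua}=Q_{u'\cdot\sigma\pi a}$.

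*(b) If $u,v\in\Sigma_D^*$ and $Q_u\neq Q_v$, then these residuals differ on a word of $\Sigma_D^*$.* We use induction on the length of a word $w$ on which they differ. The empty word lies in $\Sigma_D^*$. Let $w=aw'$. The two supports together contain at most $2B$ values, all in $D$. Choose $\sigma$ that fixes them pointwise and satisfies $b=\sigma a\in\Sigma_D$. Then $Q_u$ and $Q_v$ differ on $\sigma w$. Hence $Q_{ub}$ and $Q_{vb}$ differ on the shorter word $\sigma w'$, and the induction hypothesis applies.

By Higman (1952), a language over a finite alphabet that is closed under inserting letters has finitely many minimal words, and so is regular. This applies to $Q\cap\Sigma_D^*$. Thus there are finitely many sets $Q_u\cap\Sigma_D^*$ with $u\in\Sigma_D^*$. By (b), there are finitely many residuals $Q_u$ with $u\in\Sigma_D^*$. By (a), they meet every orbit. ∎

**Lemma 4.** *No residual is properly contained in another residual of the same orbit.*

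*Proof.* Suppose that $X\subsetneq\pi X$. Extend the restriction of $\pi$ to $\mathrm{supp}(X)$ to some $\rho\in G$ that moves only finitely many values. Then $\rho X=\pi X$, and $\rho$ has a finite order $e$. This gives $X\subsetneq\rho X\subsetneq\dots\subsetneq\rho^eX=X$, a contradiction. ∎

We can now prove the theorem. C1 implies C2 by Lemma 1, and C3 implies C1 by counting configurations.

Assume C2. By Lemma 3, we may take the plan of Lemma 2. For orbits $q$ and $q'$, write $q\sqsubset q'$ if some member of $q$ is properly contained in some member of $q'$. This relation is transitive, because $G$ preserves inclusions. It is irreflexive by Lemma 4. Number the orbits compatibly with it. Monotonicity gives $Q_u\subseteq Q_{ua}$, so every change of configuration increases the control state. This proves C3.

The last two assertions of the theorem follow from Lemma 1 and C3. ∎

### Proof of Corollary 1

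First let $Q$ be Boolean, and take an acyclic plan with $k$ control states. From any $u\in Q$, delete the batches that leave the configuration unchanged. The remaining history has length less than $k$ and reaches the same configuration. With monotonicity, this shows that $u\in Q$ iff $w\preceq u$ for some $w\in Q$ of length less than $k$.

These short histories form finitely many orbits. For a representative $w=a_1\cdots a_m$, the condition "$\pi w\preceq u$ for some $\pi\in G$" is an SPJ query. It asks for timestamps $t_1<\dots<t_m$ that carry the facts of $a_1,\dots,a_m$. The non-constant values are replaced by variables, which must differ from each other and from the constants.

Now let $Q$ be non-Boolean. Suppose that an answer $\bar z$ on $u$ contains a non-constant value $x$. For a set $T$ of $n$ values outside $\mathrm{val}(u)\cup C$, let $u_T$ be a concatenation of the histories $u[x\mapsto y]$ with $y\in T$. For $y\notin\mathrm{val}(u)\cup C$, the tuple $\bar z[x\mapsto y]$ is an answer on $u_T$ iff $y\in T$. So it must be written during the continuation $u[x\mapsto y]$ iff $y\notin T$. Different sets $T$ therefore lead to different states. This gives $s(N)\ge n\log N-O(1)$ for every fixed $n$, which contradicts bm-computability.

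Hence all answers are tuples of constants. For each of these finitely many tuples, being an answer is a generic monotone Boolean query. It is bm-computable, since one extra bit records whether the tuple has been written. Take the union of the corresponding rewritings, each with its tuple as output. ∎

### Proof of Theorem 2

**Lemma 5.** *Let $S\supseteq C$ be finite, and let $a_1,\dots,a_m$ be batches with values in $S$. Let $\Gamma_0,\dots,\Gamma_m\subseteq\Sigma$ be invariant under the permutations that fix $S$ pointwise, each given by a finite list of orbit representatives. Given these data and a program defining $Q$, it is decidable whether $Q$ meets*
$$I=\Gamma_0^*\,a_1\,\Gamma_1^*\cdots a_m\,\Gamma_m^*.$$

*Proof.* We define an infinite instance $U$ with partially ordered time. For $1\le i\le m$ it has a time point $p_i$ carrying the facts of $a_i$. For $0\le i\le m$, $j\in\mathbb N$ and $b\in\Gamma_i$, it has a time point $(i,j,b)$ carrying the facts of $b$.

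The points with first component $i$ form block $i$. Blocks and single points are ordered as
$$\text{block }0<p_1<\text{block }1<\dots<p_m<\text{block }m.$$
Within a block, $(i,j,b)<(i,j',b')$ iff $j<j'$. The comparison $\le$ means "smaller or identical".

*Step 1: $Q\cap I=\emptyset$ iff $U$ has a countermodel.* Every history in $I$ embeds into $U$: send the $j$-th batch $b$ of its factor from $\Gamma_i^*$ to $(i,j,b)$, and send $a_i$ to $p_i$. A countermodel on $U$ pulls back along this embedding.

Conversely, suppose that $U$ has no countermodel. Consider the ground rules whose stream atoms and comparisons hold in $U$. They are propositional clauses over the auxiliary atoms. By compactness, finitely many of them imply $\mathit{Goal}$. List their time points, together with all $p_i$, in a linear extension of the order. The resulting history lies in $I$. All stream atoms and comparisons of the chosen ground rules still hold in it, so it lies in $Q$.

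*Step 2: coding.* Number the values outside $S$ bijectively by $\mathbb N$. Code each value and time point by a *tag* from a finite set and a list of at most $r+1$ numbers:

- Elements of $S$ and the points $p_i$ have their own tags and the empty list.
- All other values share one tag, and the list holds the number of the value.
- The tag of $(i,j,b)$ consists of $i$ and of $b$ with the values outside $S$ blanked out. Its list is $j$, followed by the numbers of the blanked values.

The *type* of a tuple of codes consists of their tags and the relations $<$ and $=$ among all entries of their lists. By the invariance of the $\Gamma_i$, the type determines whether a tag and a list form a valid code. It also determines the truth of every stream atom and comparison.

Call an interpretation *uniform* if the truth of an auxiliary atom depends only on its predicate and the type of its arguments.

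*Step 3: if $U$ has a countermodel, it has a uniform one.* Let $K\geq1$ bound the number of list entries in an auxiliary atom. Colour a set $\{n_1<\dots<n_K\}\subseteq\mathbb N$ by the truth values of all auxiliary atoms whose entries lie in that set, writing each $n_i$ as its index $i$. There are finitely many colours. By Ramsey's theorem, some infinite $H\subseteq\mathbb N$ has all its $K$-element subsets coloured alike.

The entries of an atom over $H$ can be padded to a $K$-element set with larger elements of $H$. Hence the truth of such an atom depends only on its predicate and type. The increasing bijection $\mathbb N\to H$ preserves types, so it induces an embedding of $U$ into itself. Pulling the countermodel back along this embedding gives a uniform countermodel.

*Step 4: decision.* There are finitely many uniform interpretations. In each of them, the truth of a ground rule depends only on the type of the tuple substituted for its variables. For a rule with $v$ variables, it therefore suffices to check the substitutions with entries below $v(r+1)$. ∎

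*Checking a plan.* We can now decide whether a given acyclic plan with $k$ control states computes $Q$. Consider the sequences $c_0,a_1,c_1,\dots,a_m,c_m$ in which $c_0$ is initial and $c_i=\delta(c_{i-1},a_i)\ne c_{i-1}$. Since $m<k$, there are finitely many up to $G$, and representatives can be listed.

For such a sequence, put $\Gamma_i=\{b\mid\delta(c_i,b)=c_i\}$ and $S=C\cup\mathrm{val}(a_1\cdots a_m)$. The values of $c_i$ lie in $S$, so the hypotheses of Lemma 5 hold. The set $I$ consists of the histories on which the plan makes exactly these changes. There are two cases:

- If $c_m$ is accepting, we need $I\subseteq Q$. By monotonicity, this is equivalent to $a_1\cdots a_m\in Q$.
- If $c_m$ is not accepting, we need $I\cap Q=\emptyset$, which Lemma 5 decides.

By genericity, the plan computes $Q$ iff all representatives pass.

*Deciding the budget.* Run two enumerations in parallel. The first checks all acyclic plans with $B$ registers. By Theorem 1, it finds a correct one iff $\mathrm{wd}(Q)\le B$.

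The second looks for a history $u$, distinct values $x_0,\dots,x_B\in\mathrm{val}(u)$, a value $x'\notin\mathrm{val}(u)\cup C$ and histories $w_0,\dots,w_B$ with the following property: for each $i$, exactly one of $uw_i$ and $u\cdot(x_i\,x')w_i$ is in $Q$. By (S3), it succeeds iff $\mathrm{wd}(Q)>B$.

Exactly one enumeration stops. Trying the budgets $0,\dots,B$ gives a plan with the fewest registers, and the proof of Corollary 1 turns it into a rewriting. ∎

### Proof of Theorem 3

Recursive enumerability follows by applying Theorem 2 to $B=0,1,2,\dots$.

For hardness, let $M$ be a deterministic two-counter machine, started in state $q_1$ with both counters zero. Halting is complete for the recursively enumerable sets (Minsky 1967). Put $\beta=1$ and $C=\{0\}$. For each state $q$ of $M$, take a stream $E_q(p,y,c,d)$. We call its tuples *events*, $y$ the *name* of an event, and $(p,y)$ its *edge*.

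**Mappings.** An event of the form $E_{q_1}(0,y,0,0)$ at time $t$ is *initial* and yields $\mathit{Live}(t)$.

The assertion $\mathit{step}(t',t)$ is produced if $t<t'$, the event at $t$ is $E_q(p,y,c,d)$, the event at $t'$ is $E_{q'}(y,y',c',d')$, and the two fit a transition of $M$ from $q$ to $q'$. For a transition on the first counter, this means $d'=d$ together with the following condition:

- for an increment, some event at a time $s\le t$ has the edge $(c,c')$;
- for a decrement of a positive counter, some event at a time $s\le t$ has the edge $(c',c)$;
- for a successful zero test, $c=c'=0$.

The second counter is treated symmetrically.

An event with edge $(p',y')$ at time $t'$ yields $\mathit{Bad}(t')$ in each of three cases:

- **(B1)** $p'=0$ and there is an event before $t'$.
- **(B2)** There are events at times $t<s<t'$, and the event at $t$ has the name $p'$.
- **(B3)** Some event at a time $s\le t'$ has the first attribute $y'$.

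These are finitely many SPJ mappings. The entailed instances of $\mathit{Live}$ are the positions from which an initial event is reachable along $\mathit{step}$. The resulting query $Q$ holds iff some live position is bad. Whether a position is live or bad depends only on the history up to that position.

**Runs.** Let $(q_i,c_i,d_i)$ be the $i$-th configuration of $M$, so that $c_i,d_i\le i-1$. A *run* of length $m\geq 0$ is a history whose $i$-th event is
$$E_{q_i}(y_{i-1},\,y_i,\,y_{c_i},\,y_{d_i})\qquad(1\le i\le m),$$
where $y_0=0$ and $y_0,\dots,y_m$ are distinct.

Every position of a run is live: an increment of the first counter after position $i$ uses $s=c_i+1$, a decrement uses $s=c_i$, and likewise for the second counter. No position of a run is bad, because the $y_i$ are distinct.

**Claim.** *Let the longest prefix of $u$ that is a run have length $m$. Then $u\in Q$ iff some position after $m$ is live.*

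Necessity follows from the preceding paragraph. For sufficiency, we show that the first live position $j>m$ is bad.

Suppose that the event at $j$ is initial. If $j>1$, then (B1) applies. If $j=1$, then $m=0$, so the name of the event is $0$ and (B3) applies.

Otherwise $\mathit{step}(j,t)$ holds for a live position $t<j$, and $t\le m$ by the choice of $j$. If $j>t+1$, then (B2) applies. In the remaining case, $t=m$ and $j=m+1$. The edges up to position $m$ are exactly the pairs $(y_{i-1},y_i)$. The mapping for $\mathit{step}$ therefore forces the event at $j$ to be
$$E_{q_{m+1}}(y_m,\,y',\,y_{c_{m+1}},\,y_{d_{m+1}})$$
for some $y'$. By maximality of $m$, we have $y'\in\{y_0,\dots,y_m\}$. These values are the first attributes of the events up to $j$, so (B3) applies. This proves the claim.

**If $M$ halts, the width is finite.** Let $M$ pass through $n$ configurations. Let $\rho$ be the longest prefix of a history $u$ that is a run, so $|\mathrm{val}(\rho)|\le n$. We show that $\mathrm{val}(\rho)$ supports $Q_u$. This is clear if $u=\rho$. It is also clear if $u\in Q$, since then $Q_u=\Sigma^*$.

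In the remaining case, $\rho$ is also the longest such prefix of every $uw$, and no position of $u$ after $\rho$ is live. By the claim, $w\in Q_u$ iff some event of $w$ is initial or has a $\mathit{step}$ to a position of $\rho$. This condition refers only to $w$ and $\rho$. Hence $\mathrm{wd}(Q)\le n$.

**If $M$ does not halt, the width is infinite.** Let $\rho e$ be a run of length $m+1$, and let $y'$ be the name of its last event $e$. At least $m-3$ of the values $y_1,\dots,y_m$ do not occur in $e$. For each such $y_i$, the claim gives $\rho e\notin Q$ and $\rho\cdot(y_i\,y')e\in Q$. By (S3), $|\mathrm{supp}(Q_\rho)|\ge m-3$.

By Theorem 1, $Q$ is bm-computable iff $M$ halts. ∎

### Proof of Theorem 4

Say that $v$ *collapses into* $v'$ if there are a non-decreasing map $g$ on positions and a map $h$ on values, fixing $C$, such that $h$ sends every fact of $v_i$ to a fact of $v'_{g(i)}$. Without $<$ and $\ne$, countermodels pull back along $(g,h)$. So $v\in Q$ implies $v'\in Q$.

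If $\mathrm{wd}(Q)=0$, Theorem 1 gives a plan without registers. Otherwise, take $x\in\mathrm{supp}(Q_u)$ and $x'\notin\mathrm{val}(u)\cup C$. By (S3), and because $(x\,x')$ is an involution, there is a history $w$ with
$$uw\in Q\qquad\text{and}\qquad u\cdot(x\,x')w\notin Q.$$

Choose a set $Y$ of $2n$ values of size $O(n)$ outside $\mathrm{val}(uw)\cup C\cup\{x'\}$. For an $n$-element set $T\subseteq Y$, obtain $v_T$ from $u$ by replacing each batch $a$ with the $n$ consecutive batches $a[x\mapsto y]$, $y\in T$. For $y\in Y$, put $w_y=w[x\mapsto y]$.

If $y\in T$, then $(uw)[x\mapsto y]\preceq v_Tw_y$, so $v_Tw_y\in Q$.

If $y\notin T$, let $h$ send $T\cup\{x'\}$ to $x$, send $y$ to $x'$, and fix all other values. Let $g$ merge the copies of each batch of $u$. Then $v_Tw_y$ collapses into $u\cdot(x\,x')w$, so $v_Tw_y\notin Q$.

Thus the $\binom{2n}{n}\ge2^n$ histories $v_T$ have different residuals. Their lengths and values are $O(n)$, so $s(N)=\Omega(N)$. Theorem 2 with $B=0$ decides which case holds. ∎

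### Proof of Proposition 1

For streams whose tuples start with an edge $(p,y)$, let $V$ be the following union of SPJ queries: some edge has $p<0$ or $y\le p$, or some edge $(p,y)$ is followed at a later time by an edge $(p',y')$ with $p'<y$. Outside $V$, the edges satisfy
$$0\le p_1<y_1\le p_2<y_2\le\cdots$$
in order of arrival. So $V$ can be evaluated by storing the last $y$.

1\. Take two edge streams $E$ and $F$. Let the query hold if $V$ holds or some path from $0$ ends with an $F$-edge. Outside $V$, a path from $0$ is an initial segment of the history. So the last $y$ and constantly many bits suffice. For every $n$, the history
$$E(0,1)\,E(1,2)\cdots E(n-1,n)\,F(n,n+1)$$
satisfies the query, and none of its proper subsequences does. But a finite union of SPJ queries has witnesses of bounded size.

2\. Use the streams and the rules for $\mathit{Live}$ from the proof of Theorem 3, and add a unary stream $W$. Let the query hold if $V$ holds, or if an event with a halting state is live and some value occurs twice in $W$.

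Outside $V$, an initial event is the first event, and $\mathit{step}$ connects only consecutive events. By induction, the live events then form a run. If $M$ does not halt, the query therefore equals $V$.

If $M$ halts, feed its complete run with $y_i=i$, followed by $W(x)$ for all $x$ in a set $X\subseteq\{1,\dots,n\}$. The continuation $W(x)$ is accepted iff $x\in X$. So space $\Omega(N)$ is needed. ∎

### Proof of Theorem 5

An ordered plan with $B$ registers has space at most $B\log N+O(1)$. For the converse, let $\varphi$ be an MSO query with an algorithm of space at most $B\log N+o(\log N)$.

**Setting.** Enlarge $C$ to a nonempty interval of integers. Extend the domain by all rationals below or above that interval. The sentence $\varphi$ defines a query $Q$ on the extended domain.

From now on, $G$ is the group of order automorphisms of this domain that fix $C$. Then $Q$ is $G$-invariant. Two tuples lie in the same orbit iff they have the same order type over $C$, so plans for this group are ordered plans. Least supports also exist for dense orders (Bojańczyk, Klin, and Lasota 2014). Properties (S1) and (S2) and Lemma 2 hold with the same proofs.

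**Step 1: $\mathrm{wd}(Q)\le B$.** Fix $u$ with $|\mathrm{supp}(Q_u)|=m$. The pairs $(\pi u,\pi'u)$ form finitely many orbits. Hence there is a number $\ell$ such that any two images of $u$ with different residuals are separated by a continuation containing at most $\ell$ values.

Consider the images whose non-constant values are integers at a distance from $C$ that is divisible by $\ell+1$. For any two of them, a separating continuation with at most $\ell$ values can be moved into the integers by an automorphism that fixes both images. So different residuals of such images lead to different states.

Give each value of $\mathrm{val}(u)$ its own range of $\Omega(N)$ such integers within $[-N,N]$, respecting the order. Independent choices from these ranges give $\Omega(N^m)$ different supports. Thus $m\le B$.

**Step 2: scripts.** A *letter* is an orbit of triples $(\bar x,a,\bar x')$. Here $a$ is a batch, $\bar x$ and $\bar x'$ are increasing tuples of at most $2B$ non-constant values, and every entry of $\bar x'$ occurs in $\bar x$ or $a$. There are finitely many letters. A *script* is a word of letters in which the first $\bar x$ is empty and each $\bar x'$ lies in the orbit of the next $\bar x$.

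We decode a script $\sigma$ into a history $d(\sigma)$ and a tuple $z(\sigma)$ of stored values. Both are empty for the empty script. To append a letter $\lambda$, choose a triple $(z(\sigma),a,\bar z')\in\lambda$ and put $d(\sigma\lambda)=d(\sigma)a$ and $z(\sigma\lambda)=\bar z'$.

The triple is chosen as follows. Call the values of $a$ outside $z(\sigma)\cup C$ *new*. The letter prescribes their order and the gaps of $z(\sigma)\cup C$ in which they lie. Place the new values of a gap just above its lower end, below all constants and previously used values that exceed that end. The lowest gap has the lower end $-\infty$. Density makes this placement possible.

Regard each new value as a child of the lower end of its gap. This gives a forest whose roots are $-\infty$ and the constants, in increasing order. Order siblings so that later ones come first, and those from the same batch appear in their prescribed order. By induction, the order of the values is the preorder of this forest.

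Name each value by the position and attribute slot at which it was created. The name of a value in a batch or a stored tuple is found by following the stored tuples backwards through the script. This is reachability along edges determined by adjacent letters, so it is MSO-definable on the script. The parent relation, the ancestor relation and the preorder are then MSO-definable as well.

Substituting these definitions into $\varphi$ shows that
$$R=\{\sigma\mid \sigma\text{ is a script and }d(\sigma)\in Q\}$$
is MSO-definable over a finite alphabet. By Büchi (1960), we can compute a deterministic finite automaton $\mathcal A$ for $R$.

**Step 3: matching.** Say that $(u,\bar x)$ *matches* $\sigma$ if $\bar x$ contains $\mathrm{supp}(Q_u)$ and some $\pi\in G$ satisfies $\pi z(\sigma)=\bar x$ and $\pi Q_{d(\sigma)}=Q_u$. In that case, $u\in Q$ iff $\sigma\in R$. Matching extends by one batch:

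> If $(u,\bar x)$ matches $\sigma$, the triple $(\bar x,a,\bar x')$ belongs to the letter $\lambda$, and $\bar x'$ contains $\mathrm{supp}(Q_{ua})$, then $(ua,\bar x')$ matches $\sigma\lambda$.

Indeed, some $\pi'\in G$ maps the triple used to decode $\lambda$ to $(\bar x,a,\bar x')$. It agrees with $\pi$ on $z(\sigma)$, which supports $Q_{d(\sigma)}$. Hence $\pi'Q_{d(\sigma)}=Q_u$. It follows that $\pi'Q_{d(\sigma\lambda)}=Q_{ua}$ and $\pi'z(\sigma\lambda)=\bar x'$.

By (S2) and induction, every history $u$, paired with the increasing enumeration of $\mathrm{supp}(Q_u)$, matches some script $\sigma_u$.

**Step 4: finitely many orbits.** Suppose that $\sigma_u$ and $\sigma_v$ lead $\mathcal A$ to the same state, and that the supports of $Q_u$ and $Q_v$ lie in the same orbit. Matching is invariant under $G$. After applying an automorphism to $v$ and keeping its script, we may therefore assume that the supports are equal.

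Let $w=a_1\cdots a_n$ be any continuation. Let $\bar x_i$ be the increasing enumeration of
$$\mathrm{supp}(Q_{ua_1\cdots a_i})\cup\mathrm{supp}(Q_{va_1\cdots a_i}).$$
This tuple has at most $2B$ entries. By (S2), the triples $(\bar x_{i-1},a_i,\bar x_i)$ determine a word $\tau$ of letters. By Step 3, $(uw,\bar x_n)$ matches $\sigma_u\tau$ and $(vw,\bar x_n)$ matches $\sigma_v\tau$. The automaton accepts both scripts or neither. Hence $Q_u=Q_v$.

The number of orbits of residuals is thus at most the number of states of $\mathcal A$ times the number of orbits of sets of at most $B$ values. Lemma 2 gives an ordered plan with $B$ registers.

**Step 5: computing the plan.** The bound of Step 4 is computable. The orbit of a pair of residuals is determined by the control states and the joint order type of two configurations denoting them. So we also obtain a computable bound $L$ on the number of orbits of pairs.

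A shortest continuation that separates two residuals passes through each orbit of pairs at most once. Otherwise an automorphism would carry its remainder from the later visit to the earlier one and shorten it. Therefore $Q_u=Q_v$ can be decided by evaluating $\varphi$ for the finitely many order types, over the values of $u$ and $v$ and over $C$, of continuations of length at most $L$.

A set $S\subseteq\mathrm{val}(u)$ supports $Q_u$ iff $Q_{\pi u}=Q_u$ for all $\pi$ that fix $S$ pointwise. The residual $Q_v$ lies in the orbit of $Q_u$ iff $Q_v=Q_{\pi u}$ for some $\pi$. Both conditions involve only finitely many order types, so both are decidable.

Start with the empty history. Extend each representative history found so far by a batch of every order type over its values and $C$, and keep the result if its residual lies in a new orbit. This process stops and yields all orbits, their supports and their transitions. These are the data needed in Lemma 2. ∎
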